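\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ch}{\mathsf T}
\newcommand{\ii}{\mathrm i}

\title{\textbf{Quantum Lower Bounds for Constrained Variational Inequalities: Bilinear Games, Quadratic Constraints, and Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
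\noindent Yao, Jolaoso, Shehu and Yao \cite{Yao2026} asked whether the query lower bounds for primal methods on constrained variational inequalities extend to randomized and to quantum algorithms. We prove that they do, with no loss of logarithmic factors and no limit on the precision of the oracle. For $L$-Lipschitz bilinear games on the unit ball of $\R^{2m}$, the quantum query complexity of a weak $\epsilon$-solution is $\Theta(\min\{m,L/\epsilon\})$. For one unknown $\ell$-smooth quadratic constraint, reaching violation $\delta$ takes $\Theta(\min\{m,\sqrt{\ell/\delta}\})$ queries. For positive definite linear systems with condition number $\kappa$, reaching relative residual $\tau$ takes $\Theta(\min\{m,\sqrt\kappa\log(1/\tau)\})$ quantum matrix--vector products. Krylov methods are therefore optimal up to a constant in every dimension. In large dimension we obtain the bound $\Omega((L/\mu)\log(\mu/\epsilon))$ for $\mu$-strongly monotone affine operators. More generally, for every continuous $f$, the quantum cost of computing $f(B)b$ in large dimension is the approximation degree of $f$, up to a factor of four. All of these follow from one identity: if a double eigenvalue is deleted from a randomly rotated symmetric matrix, the acceptance probability of a $T$-query quantum algorithm is a polynomial of degree at most $4T$ in the deleted eigenvalue.
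\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; functional constraints; quantum query complexity; randomized lower bounds; polynomial method; Krylov methods.

\noindent\textbf{Mathematics Subject Classification.} 90C33, 90C60, 68Q12, 68Q17, 65F10.

\section{Introduction}\label{sec:intro}

Let $F:\R^d\to\R^d$ be monotone, and let $\mathcal C=\{z:g_i(z)\le0\text{ for all }i\}$ be a compact set described by smooth convex functions. The variational inequality asks for $z^*\in\mathcal C$ with $F(z^*)^\top(z-z^*)\ge0$ for all $z\in\mathcal C$. A candidate $\hat z$ is judged by its constraint violation and its weak gap,
\[
\Gap(\hat z)=\sup_{z\in\mathcal C}F(z)^\top(\hat z-z).
\]
We ask how many evaluations of the operator and of the constraints are needed when queries may be random or made in superposition.

\paragraph{Historical context.} The extragradient method reaches gap $\epsilon$ on the unit ball with $O(L/\epsilon)$ evaluations of an $L$-Lipschitz operator \cite{Nemirovski2004}. Matching lower bounds for deterministic methods use affine operators \cite{Nemirovsky1992,Ouyang2021}. The adversary in those proofs rotates the instance after seeing each query, so the instance cannot be fixed in advance.

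\paragraph{Primal methods.} Zhang, He and Muehlebach \cite{Zhang2025} replace the projection onto $\mathcal C$ by a quadratic program (QP) over linearized constraints. Under Slater's condition, Wu, Luo and Ouyang \cite{Wu2026} need $O(1/\epsilon)$ operator evaluations and $O(1/\sqrt\epsilon)$ constraint-gradient evaluations. Yao et al.\ \cite{Yao2026} study deterministic lower bounds for primal QP methods, using bilinear games on the Euclidean ball. They leave open both the randomized and the quantum extension.

\paragraph{Randomized and quantum lower bounds.} The usual way to defeat random queries is to flatten the instance so that small overlaps with hidden directions have no effect on the answer \cite{Woodworth2016}. Garg et al.\ \cite{Garg2021a,Garg2021b} use such nonlinear instances to prove quantum lower bounds for convex minimization in large dimension. An affine operator cannot be flattened, and an exact answer depends on all of its hidden directions.

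For classical matrix--vector queries this difficulty has been overcome. Braverman et al.\ \cite{Braverman2020} prove bounds linear in the dimension for ill-conditioned regression. Chewi et al.\ \cite{Chewi2023} reduce adaptive algorithms to block Krylov methods, and Derezi\'nski, Epperly and Meyer \cite{Derezinski2026} obtain the optimal dependence on conditioning and accuracy for linear systems in large dimension. These arguments condition on a transcript of queries, which a quantum algorithm does not have.

Childs, Hung and Li \cite{Childs2021} studied quantum matrix--vector queries, with bounds linear in the dimension over finite fields. Two recent preprints \cite{Childs2026,Augustino2026}, which we cite from memory and do not use, obtain bounds nearly linear in the dimension over the reals. They pair the low rank of a query with a determinant witness. To our knowledge, the joint dependence on dimension, conditioning and accuracy was not known. Table~\ref{tab:comparison} lists our results.

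\begin{table}[htbp]
\centering\small
\setlength{\tabcolsep}{4pt}
\caption{Query bounds in Yao et al.\ \cite{Yao2026} and in this paper.}
\label{tab:comparison}
\begin{tabular}{@{}p{4.1cm}p{3.1cm}p{7cm}@{}}
\toprule
\textbf{Problem}&\textbf{Lower bound in \cite{Yao2026}}&\textbf{This paper (randomized and quantum)}\\
\midrule
Bilinear game on the ball&$\Omega(L/\epsilon)$, deterministic&$\Theta(\min\{m,L/\epsilon\})$ (Theorem~\ref{thm:bilinear})\\
Quadratic constraint&None&$\Theta(\min\{m,\sqrt{\ell/\delta}\})$ (Theorem~\ref{thm:constraint})\\
Positive definite system&None&$\Theta(\min\{m,\sqrt\kappa\log(1/\tau)\})$ (Theorem~\ref{thm:linear})\\
Matrix function $f(B)b$&None&Approximation degree of $f$ within a factor $4$, for large $m$ (Theorem~\ref{thm:function})\\
Strongly monotone affine operator&None&$\Omega((L/\mu)\log(\mu/\epsilon))$, for large $m$ (Theorem~\ref{thm:strong})\\
\bottomrule
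\end{tabular}
\end{table}

\paragraph{Contributions.} Our main tool, Theorem~\ref{thm:poly}, is a polynomial method for matrix--vector queries. In the Boolean polynomial method \cite{Beals2001}, the acceptance probability is a polynomial in the input bits. Here it is a polynomial in an eigenvalue that the input matrix \emph{lacks}. The extremal problems that govern Krylov methods then govern all quantum algorithms as well.

This settles both questions of \cite{Yao2026} on their own class of instances. It shows that both evaluation counts of \cite{Wu2026} have the optimal order in $\epsilon$, even among quantum algorithms. It also determines the quantum matrix--vector complexity of positive definite systems. In the first three rows of the table, the hard instances have dimension proportional to the number of queries, which is the smallest order possible. For randomized algorithms we recover the exact convergence factor of the Chebyshev iteration in dimension $4T+6$.

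Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:poly} develops the polynomial method. Sections~\ref{sec:bilinear}--\ref{sec:strong} treat bilinear games, constraints, linear systems and strongly monotone operators. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices, and $e$ is the first coordinate vector. The Chebyshev polynomial of degree $k$ is $\Ch_k$. We write $Q\asymp H$ if $1+Q$ and $1+H$ are within absolute constant factors. For $0\le\sigma\le1/2$ we always put
\[
\rho=\frac{1-\sigma}{1+\sigma},\qquad u(\lambda)=\frac{1+\sigma^2-2\lambda}{1-\sigma^2},\qquad a=u(0).
\]
Thus $u$ maps $[\sigma^2,1]$ onto $[-1,1]$, $a-\sqrt{a^2-1}=\rho$, and
\begin{equation}\label{eq:rho}
\exp(-3\sigma)\le\rho\le\exp(-2\sigma),\qquad \tfrac12\rho^{-k}\le\Ch_k(a)\le\rho^{-k}.
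\end{equation}

For a continuous real function $f$ on a compact set $\Sigma\subset\R$, let $E_N(f;\Sigma)$ be the error of its best uniform approximation by polynomials of degree at most $N$. We use four classical facts \cite{Achieser1956,Rivlin1990}. In the first two, $\deg p\le N$.
\begin{enumerate}[label=(A\arabic*)]
\item If $|p|\le1$ on $[-1,1]$, then $|\frac{d}{d\theta}p(\cos\theta)|\le N$ and $|p(\ii y)|\le(|y|+\sqrt{1+y^2})^N$ for real $\theta,y$.
\item Let $u_j=\cos(j\pi/N)$ for $0\le j\le N$. Then $|p(a)|\le\Ch_N(a)\max_j|p(u_j)|$ for $a>1$. For $0<i,l<N$, the sum $\sum_j\Ch_i(u_j)\Ch_l(u_j)$, with its two end terms halved, is $N/2$ if $i=l$ and $0$ otherwise.
\item If $E_N(f;\Sigma)>0$, there are finitely supported probability measures $\nu^\pm$ on $\Sigma$ with equal moments up to order $N$ and $\int f\,d\nu^+-\int f\,d\nu^-=2E_N(f;\Sigma)$.
\item For $a>1$, $E_N\bigl((a-v)^{-1};[-1,1]\bigr)=(a-\sqrt{a^2-1})^N/(a^2-1)$.
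\end{enumerate}

\paragraph{The oracle model.} An oracle is a continuous map $\mathcal O$ between Euclidean spaces. It will be $F$, or $(g,\nabla g)$, or $x\mapsto Bx$. All other problem data are known. A \emph{randomized algorithm} receives exact real answers and chooses its queries and output as Borel functions of the earlier answers and a random seed. A \emph{finite tree} is a deterministic algorithm that sorts each answer into one of finitely many Borel cells and retains only the cell.

\begin{definition}\label{def:quantum}
A \emph{$T$-query quantum algorithm} has a finite set $\mathcal Z$ of query points and a finite-dimensional workspace $\mathcal W$. Starting from a fixed state in $\mathbb C^{\mathcal Z}\otimes\mathcal W$, it alternates fixed unitaries with the queries
\[
\sum_{z\in\mathcal Z}|z\rangle\langle z|\otimes W_{t,z}(\mathcal O(z)),\qquad t=1,\dots,T,
\]
where each $W_{t,z}$ is an arbitrary Borel map into the unitaries of $\mathcal W$. A final measurement determines the output.
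\end{definition}

The sizes of $\mathcal Z$ and $\mathcal W$ are unrestricted and do not enter our bounds. The definition covers oracles that write any number of digits, phase oracles, and their controlled and inverse versions. It also covers an oracle that returns the solution of the primal QP at $z$, since that solution is a function of $\mathcal O(z)$ and known data. A problem is \emph{solved} if the output is correct with probability at least $2/3$ on every instance. Our upper bounds are deterministic, and a quantum algorithm can run them to any prescribed precision.

Part (i) of the next lemma is the usual expansion behind the polynomial method \cite{Beals2001}.

\begin{lemma}[Output probabilities]\label{lem:expand}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a $T$-query quantum algorithm, the probability of each output is a finite sum of terms $\phi(\mathcal O(z_1),\dots,\mathcal O(z_{2T}))$, with fixed points $z_i$ and bounded real Borel functions $\phi$. For a finite tree of depth $T$, each term needs only $T$ points.
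\item Under any fixed distribution of instances, the output of a deterministic $T$-query algorithm is a limit in probability of outputs of finite trees of depth $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the queries writes the final state as a sum over $\mathcal Z^T$, in which each summand depends on $T$ answers. The squared norm of a projection of this state is a sum over pairs of summands. Taking real parts gives the quantum claim. In a tree, the indicator of a leaf depends on the answers at the $T$ fixed points on its path.

For (ii), the theorems of Lusin and Tietze allow us to replace each Borel rule by a continuous one, while changing the run only with arbitrarily small probability. Now round every answer to a finite grid. This gives a finite tree. As the grids become dense, its output converges on each instance, because the rules and the oracle are continuous.
\end{proof}

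In every problem below, the unknown is a matrix $B\in\mathbb S^m$.

\begin{definition}\label{def:type}
Let $\mathcal J_{r,s}$ be the linear span of the functions
\[
B\longmapsto\phi(BV,B^2V,\dots,B^sV)\qquad\text{on }\mathbb S^m,
\]
where $V\in\R^{m\times r}$ is fixed and $\phi$ is bounded, real and Borel. An algorithm has \emph{type $(r,s)$} if it has finitely many outputs and the probability of each, as a function of $B$, belongs to $\mathcal J_{r,s}$.
\end{definition}

For the oracle $x\mapsto Bx$, a $T$-query quantum algorithm has type $(2T,1)$, and a finite tree of depth $T$ has type $(T,1)$.

\begin{remark}[Two reductions]\label{rem:reductions}
Each lower bound below comes from an estimate of $\Prob(\mathrm{error}\le\tau)$ under a distribution that does not depend on the algorithm. The error is continuous in the output. By Lemma~\ref{lem:expand}(ii), an estimate for all finite trees at a tolerance $\tau'>\tau$ holds for deterministic algorithms at tolerance $\tau$. Averaging over the seed extends it to randomized algorithms. We therefore give the proofs for quantum algorithms and finite trees.

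A bound in dimension $m_0$ also holds for $m\ge m_0$. Replace $B$ by $B\oplus\lambda I$ for a known admissible eigenvalue $\lambda$, pad the given vectors with zeros, and discard the added output coordinates.
\end{remark}

\section{A Polynomial Method: Deleting One Eigenvalue}\label{sec:poly}

Fix real numbers $\lambda_0,\dots,\lambda_n$, with repetitions allowed. Let $U$ be a Haar-distributed orthogonal matrix of order $2n$, and put
\begin{equation}\label{eq:ensemble}
D_j=\bigoplus_{i\ne j}\lambda_iI_2,\qquad B_j=UD_jU^\top,\qquad j=0,\dots,n.
\end{equation}
So $B_j$ has a double eigenvalue for every entry of the list except the $j$th.

\begin{theorem}[Polynomial dependence on the deleted eigenvalue]\label{thm:poly}
For every $h\in\mathcal J_{r,s}$ there is a real polynomial $p$ of degree at most $s(s+1)r$ such that
\[
\E\,h(B_j)=p(\lambda_j),\qquad j=0,\dots,n.
\]
In particular, for the acceptance probability of a quantum algorithm that makes $T$ matrix--vector queries, $p$ has degree at most $4T$.
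\end{theorem}

\begin{proof}
Put $N=s(s+1)r$. Let $w\in\R^{n+1}$ satisfy $\sum_jw_jq(\lambda_j)=0$ for every polynomial $q$ of degree at most $N$. By linear algebra, it suffices to show that $\sum_jw_j\E\,h(B_j)=0$.

\paragraph{Gaussian forms.} Fix $1\le k\le\min\{(s+1)r,2n\}$, and let $G\in\R^{2n\times k}$ have independent standard Gaussian entries. For $S_0,\dots,S_s\in\mathbb S^k$, set
\[
q(\lambda)=\det\Bigl(I_k-2\ii\sum_{l=0}^s\lambda^lS_l\Bigr).
\]
This polynomial has degree at most $sk\le N$ and no real zero. If $\xi,\xi'$ are independent standard Gaussian vectors in $\R^k$ and $S\in\mathbb S^k$, then
\[
\E\exp\bigl(\ii\,\xi^\top S\xi+\ii\,\xi'^\top S\xi'\bigr)=\det(I_k-2\ii S)^{-1}.
\]
Each block of $D_j$ acts on two rows of $G$. Hence
\begin{equation}\label{eq:key}
\E\exp\Bigl(\ii\sum_{l=0}^s\tr(S_lG^\top D_j^lG)\Bigr)
=\prod_{i\ne j}\frac1{q(\lambda_i)}
=\frac{q(\lambda_j)}{\prod_{i=0}^nq(\lambda_i)}.
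\end{equation}
The last denominator does not depend on $j$, so the $w$-weighted sum of \eqref{eq:key} vanishes. A finite signed measure is determined by its Fourier transform. Therefore
\begin{equation}\label{eq:gauss}
\sum_jw_j\Law\bigl(G^\top G,\,G^\top D_jG,\dots,G^\top D_j^sG\bigr)=0.
\end{equation}

\paragraph{Compressions.} Let $X\in\R^{2n\times k}$ have orthonormal columns. Both $U^\top X$ and $G(G^\top G)^{-1/2}$ are uniformly distributed orthonormal frames. Push \eqref{eq:gauss} forward by the map $(M_0,\dots,M_s)\mapsto(M_0^{-1/2}M_lM_0^{-1/2})_{l=1}^s$. This gives
\begin{equation}\label{eq:compress}
\sum_jw_j\Law\bigl(X^\top B_jX,\dots,X^\top B_j^sX\bigr)=0.
\end{equation}

\paragraph{Products.} Fix $V\in\R^{2n\times r}$. At the point $(Y_1,\dots,Y_s)$, the signed measure $\sum_jw_j\Law(B_jV,\dots,B_j^sV)$ has Fourier transform
\[
\sum_jw_j\,\E\exp\Bigl(\ii\sum_{l=1}^s\tr(Y_l^\top B_j^lV)\Bigr).
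\]
Choose $X$ with at most $(s+1)r$ orthonormal columns whose span contains the columns of $V,Y_1,\dots,Y_s$. Then $Y_l^\top B_j^lV=(Y_l^\top X)(X^\top B_j^lX)(X^\top V)$, so the transform vanishes by \eqref{eq:compress}. The signed measure is zero, and it integrates every bounded Borel $\phi$ to zero. Linearity completes the proof.
\end{proof}

\begin{remark}
Multiplicity two removes a square root from \eqref{eq:key}. Deleting an eigenvalue puts $q$ in the numerator, whereas adding one would put it in the denominator. For $k=1$, the laws in \eqref{eq:compress} are simplex splines and the relation is the classical knot-exchange identity for them; see Micchelli \cite{Micchelli1980}. For example, the list $(0,1,2)$ makes $e^\top B_je$ uniform on $[1,2]$, $[0,2]$ and $[0,1]$, and the middle law is the average of the other two.
\end{remark}

Now take $\lambda_0=0$ and the other entries nonzero. Then $B_0$ is invertible, while every other $B_j$ has a kernel. Solving a system with $B_0$ is the task, and the singular matrices serve for comparison.

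\begin{lemma}[Residual bound]\label{lem:residual}
Let $n\ge2$, $\lambda_0=0$ and $\lambda_1,\dots,\lambda_n\ne0$. Suppose that
\begin{equation}\label{eq:extrap}
|p(0)|\le\Lambda\max_{1\le j\le n}|p(\lambda_j)|\qquad\text{whenever }\deg p\le N.
\end{equation}
Fix $b\in\R^{2n}\setminus\{0\}$. If an algorithm has type $(r,s)$ with $s(s+1)(r+1)\le N$, then its output $\hat x$ on $B_0$ satisfies
\[
\Prob\bigl(\|B_0\hat x-b\|\le\tau\bigr)\le\Lambda(n-1)\frac{\tau^2}{\|b\|^2}\qquad\text{for all }\tau\ge0.
\]
\end{lemma}

\begin{proof}
Let $h(B)$ be the probability that $\|B\hat x-b\|\le\tau$ when the algorithm runs on $B$. For each possible output, this test involves one more fixed vector, so $h\in\mathcal J_{r+1,s}$. By Theorem~\ref{thm:poly}, $\E\,h(B_j)=p(\lambda_j)$ with $\deg p\le N$.

For $j\ge1$, the kernel of $B_j$ is a uniformly random plane. If $P$ is the projection onto it, then $\|B_jx-b\|\ge\|Pb\|$ for every $x$. The ratio $\|Pb\|^2/\|b\|^2$ has the $\mathrm{Beta}(1,n-1)$ law, whose density is at most $n-1$. Thus $0\le p(\lambda_j)\le(n-1)\tau^2/\|b\|^2$, and \eqref{eq:extrap} bounds $p(0)$.
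\end{proof}

The next two sections use the following class of data.

\begin{assumption}\label{ass:data}
The matrix $B\in\mathbb S^m$ is invertible, its eigenvalues have modulus in $[\sigma,1]$ with $0\le\sigma\le1/2$, and $x^*=B^{-1}b$ satisfies $\|x^*\|\le1/2$.
\end{assumption}

\begin{lemma}[Hard distribution]\label{lem:hard}
Let $N\ge s(s+1)(r+1)$ and $m=8N$. There is a vector $b$ with the following property. If an algorithm of type $(r,s)$ achieves $\|B\hat x-b\|\le\tau$ with probability at least $2/3$ whenever $(B,b)$ satisfies Assumption~\ref{ass:data}, then
\[
\tau\ge\frac{\rho^{N/4}}{32N}.
\]
\end{lemma}

\begin{proof}
Put $n=4N$, and let $c_j=\cos\frac{(2j-1)\pi}{2n}$ be the zeros of $\Ch_n$. None is zero, since $n$ is even. In \eqref{eq:ensemble} take
\[
\lambda_0=0,\qquad\lambda_j=\operatorname{sign}(c_j)\sqrt{\sigma^2+(1-\sigma^2)c_j^2}\quad(1\le j\le n),
\]
and let $b=e/(4\sqrt n)$. The list is symmetric about zero, and $\max\{\sigma,|c_j|\}\le|\lambda_j|\le1$ for $j\ge1$.

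\paragraph{Size of the solution.} Differentiating $\Ch_n'(c)/\Ch_n(c)=\sum_j(c-c_j)^{-1}$ at zero gives $\sum_jc_j^{-2}=-\Ch_n''(0)/\Ch_n(0)=n^2$. Hence
\[
\E\|B_0^{-1}b\|^2=\frac{\|b\|^2}{n}\sum_{j=1}^n\lambda_j^{-2}\le\frac1{16}.
\]
By Markov's inequality, Assumption~\ref{ass:data} holds with probability at least $3/4$.

\paragraph{Extrapolation.} Let $\deg p\le N$ and $|p(\lambda_j)|\le1$ for $j\ge1$. Write $\frac12(p(\lambda)+p(-\lambda))=\tilde p(\lambda^2)$ and $q(c)=\tilde p(\sigma^2+(1-\sigma^2)c^2)$. Then $\deg q\le N$ and $|q(c_j)|\le1$.

Let $K=\max_{[-1,1]}|q|$. Every angle in $[0,\pi]$ is within $\pi/(2n)$ of some $\arccos c_j$. So (A1) gives $K\le1+\pi K/8$, and $K\le2$. Using (A1) again,
\[
|p(0)|=\Bigl|q\Bigl(\frac{\ii\sigma}{\sqrt{1-\sigma^2}}\Bigr)\Bigr|\le2\rho^{-N/2}.
\]
Lemma~\ref{lem:residual} now yields
\[
\Prob\bigl(\|B_0\hat x-b\|\le\tau\bigr)\le32n^2\rho^{-N/2}\tau^2=512N^2\rho^{-N/2}\tau^2.
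\]
The left side is at least $\frac34\cdot\frac23=\frac12$, which proves the claim.
\end{proof}

\section{Lipschitz Monotone Operators: Tight Bounds in Every Dimension}\label{sec:bilinear}

Let $\mathcal C$ be the unit ball of $\R^m\times\R^m$. It is known to the algorithm, so projections and constraint linearizations are free. Under Assumption~\ref{ass:data}, consider
\begin{equation}\label{eq:bilinear}
F(x,y)=L\,(By,\;b-Bx).
\end{equation}
This is the monotone $L$-Lipschitz operator of the game with payoff $L\,y^\top(Bx-b)$. Define
\[
H_\sigma(t)=\frac{\log(1+\sigma t)}{\sigma}\quad(\sigma>0),\qquad H_0(t)=t.
\]

\begin{theorem}[Bilinear games on the ball]\label{thm:bilinear}
Consider the operators \eqref{eq:bilinear} under Assumption~\ref{ass:data}.
\begin{enumerate}[label=(\roman*)]
\item Suppose a quantum or randomized algorithm finds $\hat z$ with $\Gap(\hat z)\le\epsilon$ using $T$ queries to $F$, and $m\ge64(T+1)$. Then, even if $\hat z$ may be infeasible,
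\[
\epsilon\ge\frac{L\,\rho^{2(T+1)}}{512(T+1)}.
\]
\item For every $k\ge1$, a deterministic algorithm with $4k$ queries finds $\hat z\in\mathcal C$ with $\Gap(\hat z)\le L\rho^k/(2k+1)$.
\end{enumerate}
Consequently the quantum, randomized and deterministic query complexities are all $\asymp\min\{m,H_\sigma(L/\epsilon)\}$. For $\sigma=0$ this is $\min\{m,L/\epsilon\}$.
\end{theorem}

\begin{proof}
Since $B$ is symmetric,
\begin{equation}\label{eq:gap}
\Gap(\hat x,\hat y)=L\sup_{(x,y)\in\mathcal C}\bigl\{y^\top(B\hat x-b)+\hat y^\top(b-Bx)\bigr\}.
\end{equation}

\paragraph{Lower bound.} Taking $x=x^*$ and $\|y\|\le1/2$ in \eqref{eq:gap} shows that $\|B\hat x-b\|\le2\Gap(\hat z)/L$. For fixed $b$, an answer of the oracle depends on two products with $B$. By Lemma~\ref{lem:expand}, the algorithm has type $(4T,1)$. Apply Lemma~\ref{lem:hard} with $N=8(T+1)$ and $\tau=2\epsilon/L$.

\paragraph{Upper bound.} We use a standard Chebyshev construction. The even polynomial
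\begin{equation}\label{eq:R}
R(\lambda)=\frac{(-1)^k\Ch_{2k+1}(\lambda)}{(2k+1)\lambda}\cdot\frac{\Ch_k(u(\lambda^2))}{\Ch_k(a)}
\end{equation}
has degree $4k$ and $R(0)=1$. At $\lambda=\sin\theta$, its first factor equals $\sin((2k+1)\theta)/((2k+1)\sin\theta)$. With \eqref{eq:rho}, this gives
\[
|R(\lambda)|\le1,\qquad|\lambda R(\lambda)|\le\frac{2\rho^k}{2k+1}\qquad\text{for }\sigma\le|\lambda|\le1.
\]
The vector $\hat x=(I-R(B))B^{-1}b$ is an odd polynomial of degree $4k-1$ in $B$, applied to $b$. It costs $4k$ queries, including one to read $b$. Moreover $\|\hat x\|\le1$ and $\|B\hat x-b\|=\|BR(B)x^*\|\le\rho^k/(2k+1)$. By \eqref{eq:gap}, the point $(\hat x,0)$ proves (ii).

\paragraph{Query count.} Let $\sigma>0$ and $v=\sigma(T+1)$. If $m\ge64(T+1)$, then (i) and \eqref{eq:rho} give
\[
\sigma L/\epsilon\le512\,v\exp(6v)\le\exp(518v)-1.
\]
Hence $T+1\ge\min\{m,H_\sigma(L/\epsilon)\}/518$ in every dimension. Conversely, $k\ge H_\sigma(L/\epsilon)$ implies $L/\epsilon\le k\exp(\sigma k)\le(2k+1)\rho^{-k}$, so (ii) gives gap at most $\epsilon$. Also, $m+1$ queries determine $B$ and $b$. The case $\sigma=0$ is immediate from (i) and (ii).
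\end{proof}

\begin{remark}
With $\sigma=0$, the theorem extends the $\Omega(L/\epsilon)$ bound of \cite[Section~5]{Yao2026} to randomized and quantum algorithms. Together with \cite{Nemirovski2004}, it gives complexity $\Theta(L/\epsilon)$ for the whole $L$-Lipschitz monotone class on the ball once the dimension is of order $L/\epsilon$. Taking $L=1/\epsilon$ extends the $\Omega(1/\epsilon^2)$ bound of \cite{Yao2026}.

Two changes to the formulation there are necessary. The operator needs a constant term, since otherwise the origin is a solution. The second bound needs dimension $\Omega(1/\epsilon^2)$, since $d+1$ queries determine an affine operator on $\R^d$.
\end{remark}

\section{Smooth Constraints: The Gap--Feasibility Trade-off}\label{sec:constraint}

We now let the operator be known and hide the matrix in a constraint. The feasible set is the intersection of the unit ball with $\{g\le0\}$, and a query returns $g$ and $\nabla g$ at one point. This is the information a primal QP method uses to build its velocity polytope.

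\begin{theorem}[Constraint queries]\label{thm:constraint}
Let $(B,b)$ range over Assumption~\ref{ass:data}, and let $\ell>0$.
\begin{enumerate}[label=(\roman*)]
\item On $\R^m\times\R$, let $F\equiv(0,\gamma)$ with $\gamma>0$, and let $g(x,t)=\frac\ell2\|Bx-b\|^2-t$. Suppose a quantum or randomized algorithm with $T$ constraint queries finds $\hat z$ with $\Gap(\hat z)\le\epsilon$ and $g(\hat z)\le\delta$. If $m\ge96(T+1)$, then
\[
\delta+\frac\epsilon\gamma\ge\frac{\ell\,\rho^{6(T+1)}}{2^{19}(T+1)^2}.
\]
\item On $\R^m$, let $g(x)=\frac\ell2\|Bx-b\|^2-\delta$ with $\delta>0$, so that $\ell\sigma^2I\preceq\nabla^2g\preceq\ell I$. The quantum, randomized and deterministic complexities of finding a point of the unit ball with $g\le\delta$ are all $\asymp\min\{m,H_\sigma(\sqrt{\ell/\delta})\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\nabla_xg=\ell(B^2x-Bb)$. For fixed $b$, an answer is a function of $Bx$, $B^2x$ and $Bb$. The algorithm therefore has type $(2T+1,2)$. By Lemma~\ref{lem:hard} with $N=12(T+1)$, any residual $\tau$ that it guarantees in dimension $m\ge96(T+1)$ satisfies
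\begin{equation}\label{eq:conres}
\tau\ge\frac{\rho^{3(T+1)}}{384(T+1)}.
\end{equation}

In (i), every feasible point has $t\ge0$, and $(x^*,0)$ is feasible. Hence $\Gap(\hat x,\hat t)=\gamma\hat t$. A correct output satisfies $\frac\ell2\|B\hat x-b\|^2\le\delta+\epsilon/\gamma$. Now use \eqref{eq:conres} and $2\cdot384^2<2^{19}$.

In (ii), the condition $g(\hat x)\le\delta$ is equivalent to $\|B\hat x-b\|\le2\sqrt{\delta/\ell}$. The lower bound follows from \eqref{eq:conres} by the computation that ends the proof of Theorem~\ref{thm:bilinear}. For the upper bound, the vector $\hat x$ built from \eqref{eq:R} is a polynomial of degree $2k-1$ in $B^2$ applied to $Bb$. It costs $2k$ gradient queries, and $k\ge H_\sigma(\sqrt{\ell/\delta})$ suffices. Alternatively, $m+1$ gradients determine $B^2$ and $Bb$, and hence $x^*$.
\end{proof}

\begin{remark}
The instances in (i) are regular. The point $(x^*,1/2)$ is strictly feasible, $\|\nabla g\|\ge1$ everywhere, and the Lagrange multiplier equals $\gamma$. For $\sigma=0$, $\gamma=1$ and $\delta=\epsilon$, they force $\Omega(\sqrt{\ell/\epsilon})$ queries in dimension of that order. With Theorem~\ref{thm:bilinear}, this shows that no quantum algorithm improves the order in $\epsilon$ of either evaluation count in \cite{Wu2026}.
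\end{remark}

\section{Symmetric Operators: The Complexity of Linear Systems}\label{sec:linear}

Let $\kappa\ge4$ and $\sigma=\kappa^{-1/2}$, so that $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The algorithm is given $b$ and may depend on it arbitrarily. It queries $x\mapsto Bx$, where $\sigma^2I\preceq B\preceq I$, and must return $\hat x$ with $\|B\hat x-b\|\le\tau\|b\|$. The Chebyshev iteration has residual polynomial $\Ch_{T+1}(u(\lambda))/\Ch_{T+1}(a)$, and it achieves $\tau=2\rho^{T+1}$ with $T$ queries.

\begin{theorem}[Positive definite systems]\label{thm:linear}
Suppose that $T$ queries suffice to solve this problem.
\begin{enumerate}[label=(\roman*)]
\item For randomized algorithms and $m\ge4T+6$, we have $\tau\ge\rho^{T+1}/\sqrt{3(T+1)}$. For quantum algorithms, the same statement holds with $T$ replaced by $2T$.
\item In both models, if $m\ge12T+14$, then $\tau\ge\rho^{3(T+1)}/7$.
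\end{enumerate}
Consequently, for all $m\ge1$, $\kappa\ge4$ and $0<\tau\le1/10$, the quantum, randomized and deterministic query complexities are $\asymp\min\{m,\sqrt\kappa\log(1/\tau)\}$.
\end{theorem}

\begin{proof}
Given $N$, take $\lambda_0=0$ and let $\lambda_1,\dots,\lambda_{N+1}\in[\sigma^2,1]$ be the preimages under $u$ of the points $u_j$ in (A2). By (A2) and \eqref{eq:rho}, condition \eqref{eq:extrap} holds with $\Lambda=\rho^{-N}$. So in dimension $2N+2$, every algorithm of type $(r,1)$ with $2(r+1)\le N$ satisfies
\begin{equation}\label{eq:pd}
\Prob\bigl(\|B_0\hat x-e\|\le\tau\bigr)\le N\rho^{-N}\tau^2\qquad\text{for all }\tau\ge0.
\end{equation}
Taking $N=2T+2$ for trees and $N=4T+2$ for quantum algorithms proves (i).

\paragraph{Removing the square-root factor.} Let $k=T+1$ and $N=6k$. Set
\[
S=\sum_{i=1}^k\Ch_i,\qquad P(\lambda)=\frac{S(u(\lambda))}{S(a)}.
\]
Since $P(0)=1$, we can compute $x_1=(I-P(B))B^{-1}e$ and $b_1=P(B)e=e-Bx_1$ with $k$ classical queries. We have $S(a)\ge k$, and the orthogonality in (A2) gives $\sum_{j=0}^NS(u_j)^2\le Nk$. For $B=B_0$ it follows that
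\[
\E\|b_1\|^2=\frac1{N+1}\sum_{j=0}^N\frac{S(u_j)^2}{S(a)^2}\le\frac1k.
\]
Thus $\|b_1\|\le2/\sqrt k$ with probability at least $3/4$.

Fix $\eta>0$. A finite tree of depth $k$ computes $\tilde x_1$ and $\tilde b_1$ within distance $\eta$ of $x_1$ and $b_1$ whenever $\|B\|\le1$. At each leaf, run the given solver on $\tilde b_1$ to obtain $x_2$, and output $\hat x=\tilde x_1+x_2$. The combined algorithm has type $(k+2T,1)$, and $2(k+2T+1)\le N$. With probability at least $1/2$,
\[
\|B_0\hat x-e\|\le\tau\bigl(2/\sqrt k+\eta\bigr)+2\eta.
\]
Apply \eqref{eq:pd} with this tolerance and let $\eta\to0$. The result is $\frac12\le24\rho^{-6k}\tau^2$, which implies (ii).

\paragraph{Query count.} By (ii) and \eqref{eq:rho}, either $m<12T+14$ or $T+1\ge\frac19\sqrt\kappa\log\frac1{7\tau}$. The upper bound follows from the Chebyshev iteration and from the fact that $m$ queries determine $B$.
\end{proof}

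\begin{remark}
Part (i) says that no randomized method has a better asymptotic convergence factor than $\rho$, and no quantum method has a better one than $\rho^2$. There is no conflict with quantum linear-system algorithms such as \cite{Harrow2009}. Those return a quantum state and save time in the dimension. We count whole matrix--vector products and require a classical output.
\end{remark}

\section{Strongly Monotone Operators and Matrix Functions}\label{sec:strong}

A skew matrix plus $\mu I$ is never singular, so Lemma~\ref{lem:residual} does not apply to the hardest strongly monotone operators. We delete many eigenvalues instead, one at a time. This gives a lower bound for every matrix function.

The use of two spectra with matching moments follows Chewi et al.\ \cite{Chewi2023}, who treat classical algorithms. Montanaro and Shao \cite{Montanaro2024} prove a quantum lower bound by the approximation degree for queries to individual entries of a sparse matrix, which is a weaker oracle.

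\begin{theorem}[Matrix functions]\label{thm:function}
Let $f$ be continuous on a compact set $\Sigma\subset\R$, and let $0\le\tau<E_{2r}(f;\Sigma)$. For all sufficiently large $m$, there is a distribution on matrices $B\in\mathbb S^m$ with spectrum in $\Sigma$ under which every algorithm of type $(r,1)$ estimates $e^\top f(B)e$ within $\tau$ with probability at most $3/5$.

Hence, if $T$ quantum matrix--vector queries suffice in every dimension to compute $f(B)e$, or only $e^\top f(B)e$, within $\tau$, then $\tau\ge E_{4T}(f;\Sigma)$. For randomized algorithms, $\tau\ge E_{2T}(f;\Sigma)$.
\end{theorem}

\begin{proof}
Take $\nu^\pm$ from (A3) with $N=2r$. Let $\zeta_1,\dots,\zeta_J$ be the union of their supports, with masses $\nu_j^\pm$. For a large integer $k$, form a list with
\[
M_j=\bigl\lceil k(\nu_j^++\nu_j^-)+k^{2/3}\bigr\rceil
\]
copies of $\zeta_j$.

For $0\le t\le k$, define a distribution $\pi_t$ as follows. Draw $k$ independent points, the first $t$ from $\nu^+$ and the rest from $\nu^-$. Delete one copy from the list for each draw. Give every remaining entry multiplicity two, and conjugate the resulting diagonal matrix by a Haar orthogonal matrix. The order of this matrix is $m=2(\sum_jM_j-k)$. If some $\zeta_j$ is drawn more than $M_j$ times, use $\zeta_1I_m$ instead.

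\paragraph{Indistinguishability.} Let $h\in\mathcal J_{r,1}$ take values in $[0,1]$. The distributions $\pi_{t-1}$ and $\pi_t$ differ only in draw $t$. Condition on the other $k-1$ draws, and suppose they leave at least one copy of every $\zeta_j$. Apply Theorem~\ref{thm:poly} to the remaining list. It shows that the conditional mean of $h$ is a polynomial of degree at most $2r$ in the value of draw $t$. This polynomial has the same mean under $\nu^+$ and $\nu^-$.

Among those $k-1$ draws, the expected count of $\zeta_j$ is at most $M_j-k^{2/3}$. By Hoeffding's inequality, they exhaust some $\zeta_j$ with probability at most $J\exp(-2k^{1/3})$. Summing over $t$ gives
\begin{equation}\label{eq:hybrid}
|\E_{\pi_0}h-\E_{\pi_k}h|\le kJ\exp(-2k^{1/3}).
\end{equation}

\paragraph{Separation.} Let $k\to\infty$. Under $\pi_0$, the proportion of remaining entries equal to $\zeta_j$ tends to $\nu_j^+$ in probability. Given the remaining counts, the squared norms of the projections of $e$ onto the eigenspaces have a Dirichlet law with those counts as parameters. Their means are the proportions, and their variances are $O(1/k)$. Hence $e^\top f(B)e\to\int f\,d\nu^+$ in probability. In the same way, the limit under $\pi_k$ is $\int f\,d\nu^-$. The two limits differ by more than $2\tau$.

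Let $h(B)$ be the probability that the estimate exceeds the midpoint of these limits. Under $\frac12(\pi_0+\pi_k)$, the success probability is at most
\[
\tfrac12\bigl(\E_{\pi_0}h+1-\E_{\pi_k}h\bigr)+o(1).
\]
By \eqref{eq:hybrid}, this is $\frac12+o(1)$, uniformly over the algorithm. Fix $k$ large enough, and use Remark~\ref{rem:reductions} for larger $m$. The last two claims follow by taking $r=2T$ and $r=T$.
\end{proof}

\begin{remark}
The $T$ products $Be,\dots,B^Te$ determine $f(B)e$ within $E_T(f;\Sigma)$. They also determine $e^\top B^le$ for $l\le2T$, and so $e^\top f(B)e$ within $E_{2T}(f;\Sigma)$. The randomized bound for the scalar is therefore exact. A quantum algorithm saves at most a factor of two for the scalar and a factor of four for the vector, whatever the function $f$.
\end{remark}

\begin{theorem}[Strongly monotone affine operators]\label{thm:strong}
Let $0<\mu\le L/2$ and
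\[
0\le\epsilon<\frac{\mu}{128}\Bigl(\frac{L-\mu}{L+\mu}\Bigr)^{8T}.
\]
For all sufficiently large $m$, no quantum or randomized algorithm with $T$ operator queries finds $\hat z$ with $\Gap(\hat z)\le\epsilon$ for every $\mu$-strongly monotone, $L$-Lipschitz affine operator on the unit ball of $\R^{2m}$.
\end{theorem}

\begin{proof}
Put $\sigma=\mu/L$, $\beta=\sqrt{L^2-\mu^2}$ and $f(\lambda)=\mu^2/(\mu^2+\lambda^2)$. For $B\in\mathbb S^m$ with $\|B\|\le\beta$, the operator
\[
F(x,y)=\bigl(\mu x+By-\tfrac\mu2e,\;\mu y-Bx\bigr)
\]
is $\mu$-strongly monotone and $L$-Lipschitz. Its zero $z^*$ is given by $x^*=\frac12f(B)e$ and $y^*=Bx^*/\mu$. Also $\|z^*\|^2=\frac14e^\top f(B)e\le\frac14$.

\paragraph{From gap to distance.} Let $\Delta=\|\hat z-z^*\|$ and $t=\min\{\Delta,1\}/2$. The point $z$ at distance $t$ from $z^*$ on the segment towards $\hat z$ lies in the unit ball. Hence
\[
\Gap(\hat z)\ge F(z)^\top(\hat z-z)=\mu t(\Delta-t)\ge\tfrac\mu4\min\{\Delta,1\}^2.
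\]
Since $\epsilon<\mu/4$, a correct output has $\Delta\le2\sqrt{\epsilon/\mu}$. Then $2e^\top\hat x$ estimates $e^\top f(B)e$ within $4\sqrt{\epsilon/\mu}<\frac38\rho^{4T}$.

\paragraph{Approximation error.} With $v=1-2\lambda^2/\beta^2$, we have $f(\lambda)=(a-1)/(a-v)$. An even function has an even best approximant. So (A4) gives
\[
E_{8T}(f;[-\beta,\beta])=\frac{\rho^{4T}}{a+1}=\frac{1-\sigma^2}{2}\,\rho^{4T}\ge\frac38\rho^{4T}.
\]
The algorithm has type $(4T,1)$, so this contradicts Theorem~\ref{thm:function}.
\end{proof}

By \eqref{eq:rho}, at least $\frac{L}{24\mu}\log\frac{\mu}{128\epsilon}$ queries are needed in large dimension. As $\epsilon\to0$, this matches the classical linear rate \cite{Nesterov2011} up to an absolute constant.

\section{Conclusion}\label{sec:conclusion}

Randomization and superposition do not change the order of the query complexity of bilinear games on the ball, of a quadratic constraint, or of positive definite systems. This holds in every dimension. In each case, the acceptance probability is a polynomial in a deleted eigenvalue, and the Chebyshev inequalities that limit Krylov methods apply to it.

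We leave three questions open. The first is the exact constant for quantum algorithms: in Theorem~\ref{thm:linear}(i), our exponent is twice the classical one. The second is whether Theorem~\ref{thm:strong} holds in dimension $O(T)$; our proof needs a larger dimension to make the spectrum concentrate. The third concerns nonlinear operators in a fixed dimension $d$ at high accuracy, where affine instances can force only $d+1$ queries and other hard instances are needed.

\begin{thebibliography}{99}\small

\bibitem{Achieser1956} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, 1956.

\bibitem{Augustino2026} B.~Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. Preprint, 2026 (cited from memory).

\bibitem{Beals2001} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48 (2001), 778--797.

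\bibitem{Braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{Chewi2023} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.

\bibitem{Childs2026} A.~M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. Preprint, 2026 (cited from memory).

\bibitem{Childs2021} A.~M. Childs, S.-H. Hung and T.~Li. Quantum query complexity with matrix-vector products. \emph{ICALP}, 2021.

\bibitem{Derezinski2026} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.

\bibitem{Garg2021a} A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. \emph{ITCS}, 2021.

\bibitem{Garg2021b} A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. \emph{NeurIPS}, 2021.

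\bibitem{Harrow2009} A.~W. Harrow, A.~Hassidim and S.~Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.} 103 (2009), 150502.

\bibitem{Micchelli1980} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10 (1980), 485--497.

\bibitem{Montanaro2024} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. \emph{STOC}, 2024.

\bibitem{Nemirovsky1992} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992), 153--175.

\bibitem{Nemirovski2004} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15 (2004), 229--251.

\bibitem{Nesterov2011} Yu.~Nesterov and L.~Scrimali. Solving strongly monotone variational and quasi-variational inequalities. \emph{Discrete Contin. Dyn. Syst.} 31 (2011), 1383--1396.

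\bibitem{Ouyang2021} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185 (2021), 1--35.

\bibitem{Rivlin1990} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.

\bibitem{Woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{Wu2026} Y.~Wu, Q.~Luo and Y.~Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229, 2026.

\bibitem{Yao2026} Y.~Yao, L.~O. Jolaoso, Y.~Shehu and J.-C. Yao. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

\bibitem{Zhang2025} L.~Zhang, N.~He and M.~Muehlebach. Primal methods for variational inequality problems with functional constraints. \emph{Math. Program.}, 2025. arXiv:2403.12859.

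\end{thebibliography}

\end{document}
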